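# Exactly Truthful Mechanisms for Linear Bandits with Regret $\tilde O(d^{5/4}\sqrt T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a mechanism learn which action is best for a group of bidders, and remain exactly truthful, when each valuation has many private parameters? Babaioff, Kleinberg and Slivkins (2013) studied this question for pay-per-click auctions with several ads per advertiser, and left open whether sublinear regret is possible. We answer it for all stochastic linear bandits. For every compact action set in $\mathbb R^d$, we design a mechanism that is exactly truthful in expectation, in every linear environment with bounded values, and has welfare regret $\tilde O(d^{5/4}\sqrt T)$. Up to logarithmic factors, the dependence on $T$ is optimal, and the dependence on $d$ is within $d^{1/4}$ of the lower bound that holds without incentives. The mechanism uses the noise in its own observations to drive a Langevin diffusion, and keeps this diffusion in equilibrium while it explores.

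## 1 Introduction

Can a mechanism learn from experiments without giving bidders a reason to lie? A platform that chooses ads, rankings or prices must try different choices to find out what they do. Bidders care about these trials as much as about the final choice. If the bids steer the trials, a bidder may misreport in order to steer them her way. If they do not, many trials are wasted.

This tension is well understood when each bidder holds one private number. The learning algorithm then needs only to be monotone in each bid. Much less is known for richer valuations. Babaioff, Kleinberg and Slivkins (2013) considered advertisers who own several ads and have a separate value per click for each. They showed that truthfulness for every realization of the clicks essentially forces the mechanism to ignore the bids. They therefore asked for *stochastic truthfulness*: truthfulness in expectation over the clicks, for every vector of click rates. Their mechanism beats random allocation on certain single-bidder instances, but has no sublinear regret guarantee.

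We study their question in the more general setting of linear bandits, where the number of actions may be exponential or infinite.

**Problem formulation.** There are $M$ agents, $T\ge2$ rounds, and a known compact action set $A\subset\mathbb R^d$. In round $t$ the mechanism chooses $a_t\in A$ and observes a fresh outcome $o_t\sim P_{a_t}$. The *environment* $(P_a)_{a\in A}$ is unknown.

Agent $i$ has a private valuation $v_i\in\mathcal V_i$, which is a nonnegative function of the outcome. Each $\mathcal V_i$ is closed under scaling by numbers in $[0,1]$, and $\sum_i v_i(o)\le1$ for every profile and outcome. The environment is *linear* if each valuation $v$ has a vector $\chi(v)\in\mathbb R^d$ such that
$$\mathbb E_{o\sim P_a}[v(o)]=\langle a,\chi(v)\rangle\qquad\text{for all }a\in A.$$
The map $\chi$ is unknown. An auction with $k$ ads is the case $A=\{e_1,\dots,e_k\}$, where the outcome records the ad shown and whether it was clicked.

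Each agent submits a bid $b_i\in\mathcal V_i$ before the first round and pays after the last. Her utility is $\sum_t v_i(o_t)$ minus her payment. A mechanism is *stochastically truthful* if bidding $v_i$ maximizes her expected utility, for all bids of the others and every linear environment.

We treat $\sum_i b_i(o_t)$ as the reward in a bandit problem. The reward lies in $[0,1]$ and has conditional mean $\langle a_t,x\rangle$, where $x=\sum_i\chi(b_i)$. Call $x$ *feasible* if $\langle a,x\rangle\in[0,1]$ for all $a\in A$. The *regret* is
$$T\max_{a\in A}\langle a,x\rangle-\mathbb E\sum_t\langle a_t,x\rangle .$$
Under truthful bidding this is the expected loss in welfare. Truthfulness will follow from one property of the bandit algorithm.

**Definition 1.1.** An algorithm *has a potential* if there is a differentiable function $\Phi:\mathbb R^d\to\mathbb R$, convex on the feasible set, such that
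$$\mathbb E\sum_{t=1}^T a_t=\nabla\Phi(x)\tag{1.1}$$
for every feasible $x$ and all reward distributions on $[0,1]$ with these means.

**Challenges.** First, (1.1) forces the Jacobian of the expected action to be symmetric. This is a system of equalities, so an approximate solution cannot be repaired by adding slack.

Second, exploration is part of the sum in (1.1). An algorithm that converges to a good distribution over actions is not enough, because the rounds before convergence also count.

Third, the natural way to control these effects is expensive in high dimension. Here is a heuristic calculation. A Gibbs distribution with inverse temperature $\eta$ loses about $d/\eta$ per round. Estimating its $d$ parameters well enough to reproduce it takes about $d\eta^2$ rounds. Balancing the two gives regret $d^{3/2}\sqrt T$. To do better, one has to sample from a distribution that one has too little data to estimate.

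**Results and techniques.** For every compact $A\subset\mathbb R^d$, we construct an algorithm that has a potential and has regret
$$O\big(d^{5/4}\sqrt T\,\log^{5/2}T\big)$$
(Theorem 4.1). This gives a stochastically truthful, individually rational mechanism with the same welfare regret (Theorem 5.1).

A mirror Langevin diffusion for the Gibbs distribution depends on $x$ only through "drift plus noise". Bandit feedback has this form, so $\tilde O(\eta^2+d^2)$ rounds simulate a full relaxation time of the diffusion. We change the temperature by rejection sampling, which keeps the process in equilibrium at all times. Its expected action is therefore a convex gradient, up to a polynomially small error. A separate branch, run with probability $1/T$, cancels this error exactly.

**Discussion and limitations.** Some action sets force regret $\Omega(d\sqrt T)$ even without incentives (Dani, Hayes and Kakade, 2008). We do not close the remaining gap of $d^{1/4}$. Our result is information-theoretic: the algorithm evaluates integrals and solves stochastic differential equations exactly, and we make no claim about running time. As in prior work, agents are risk-neutral and may occasionally receive large rebates.

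**Some notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Distances between distributions are in total variation. All constants in $O(\cdot)$ are absolute. Put $L=\lceil10\ln T\rceil$ and $\delta=e^{-L}\le T^{-10}$.

**Map of the paper.** Section 2 describes the algorithm for Gaussian feedback, and Section 3 analyzes it. Section 4 passes to bounded rewards and makes the potential exact. Section 5 derives the mechanism. The longer proofs of lemmas are in the appendices.

### 1.1 Related Work

Truthful bandit mechanisms were introduced by Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009). They proved $T^{2/3}$ barriers for deterministic mechanisms with one parameter per agent. Babaioff, Kleinberg and Slivkins (2015) obtained $\tilde O(\sqrt T)$ regret with randomized payments. Monotone allocation with adversarial clicks is the subject of a recent preprint (arXiv:2612.32604). These single-parameter results do not face the symmetry constraint in (1.1).

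The closest work is Babaioff, Kleinberg and Slivkins (2013), whose solution concept and payment transformation we use. Kandasamy et al. (2023) study a different model, in which agents report their own rewards. They obtain approximate truthfulness and $T^{2/3}$ rates for a combined welfare and utility regret.

The connection between truthfulness and convex potentials is due to Rochet (1987). Huang and Kannan (2012) showed that Gibbs allocations are truthful. Dughmi et al. (2017) sampled such allocations exactly from noisy values. Their number of samples is unbounded, and taking a sample does not affect the agents. Our Lemma 4.2 adapts their exponential Bernoulli race.

Barriers entered linear bandits with Abernethy, Hazan and Rakhlin (2008). We use the entropic barrier of Bubeck and Eldan (2015). Our diffusion is the mirror Langevin diffusion of Zhang et al. (2020), in the Newton form whose spectral gap was identified by Chewi et al. (2020). Counting estimation noise towards the noise of a sampler is an idea from stochastic gradient MCMC (Ahn, Korattikara and Welling, 2012). Cooling in relative steps of about $1/\sqrt d$ follows Kalai and Vempala (2006).

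## 2 Our Algorithm: Annealing in Equilibrium

We assume
$$T\ge C_0\,d^{5/2}L^5\tag{2.1}$$
for a large absolute constant $C_0$. Otherwise the claimed regret bound is at least $T$, and a fixed action has a linear potential.

**Preliminaries: coordinates and probes.** Let $K=\operatorname{conv}A$. To *play* a point of $K$ is to choose a random action with that mean. We pass to the affine hull of $K$, let $d\ge1$ denote its dimension, and put the centroid of $K$ at the origin. Mean rewards become $x_0+\langle a,x\rangle$ for some constant $x_0$. Potentials transfer back to the original coordinates: if $a=\bar a+Ua'$ and $\Phi'$ is a potential for $a'$, then $T\langle\bar a,x\rangle+\Phi'(U^\top x)$ is one for $a$.

Let $W=(K-K)/2$. By John's theorem, we can choose coordinates so that $\mathbb B\subset W\subset\sqrt d\,\mathbb B$ and some distribution on at most $d^2$ points of $W$ has second moment matrix $I$. Since $-K\subset dK$, we also have
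$$d^{-1}\mathbb B\subset K\subset2\sqrt d\,\mathbb B.\tag{2.2}$$
Define
$$\operatorname{gap}(x,z)=\max_{a\in K}\langle x,a-z\rangle,\qquad \operatorname{osc}(x)=\max_{a,a'\in K}\langle x,a-a'\rangle\le2\sqrt d\,|x|.$$
Every feasible parameter lies in $\mathcal X=\{x:\operatorname{osc}(x)\le1\}\subset\frac12\mathbb B$.

A *probe* is a pair $(c,w)$ with $c\pm w\in K$. We call $c$ its *center* and $w$ its *direction*. The possible directions are exactly the points of $W$.

A *coin probe* takes one round. It draws a uniform sign $s$, plays $c+sw$, sees a reward $r$, and returns a random sign with mean $sr$. The expected action is $c$, and the returned sign has mean $\langle w,x\rangle$.

A *Gaussian probe* instead returns a fresh sample from $\mathcal N(\langle w,x\rangle,\sigma^2)$, where $\sigma$ is an absolute constant fixed in Lemma 4.2. Until Section 4 we use Gaussian probes and allow any $x\in\mathbb R^d$.

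**Preliminaries: Gibbs distributions.** Let $\Lambda(y)=\log\int_Ke^{\langle y,a\rangle}da$. The distribution $\mu_y$ on $K$ with density proportional to $e^{\langle y,a\rangle}$ has mean $\nabla\Lambda(y)$ and covariance $\Sigma(y)=\nabla^2\Lambda(y)$. Write $\|v\|_y=|\Sigma(y)^{1/2}v|$.

The convex conjugate $\Lambda^*$ is the *entropic barrier*. The map $y\mapsto z=\nabla\Lambda(y)$ is a diffeomorphism from $\mathbb R^d$ onto $\operatorname{int}K$. It satisfies $\nabla\Lambda^*(z)=y$ and $\nabla^2\Lambda^*(z)=\Sigma(y)^{-1}$. The function $\Lambda$ is self-concordant, and $\Lambda^*$ is a self-concordant barrier with parameter $d$. We use the following standard consequences.

**Fact 2.1** (Bubeck and Eldan, 2015; Chewi, 2021). For all $y,y'\in\mathbb R^d$:

- (a) if $\|y'-y\|_y\le\frac12$, then $\frac14\Sigma(y)\preceq\Sigma(y')\preceq4\Sigma(y)$;
- (b) $\nabla\Lambda(y)+\Sigma(y)^{1/2}\mathbb B\subset K$;
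- (c) $\|y\|_y^2\le d$.

For $\theta\in\mathbb R^d$, define a log-concave distribution on $\operatorname{int}K$ by
$$\pi_\theta(dz)=\exp\big(\langle\theta,z\rangle-\Lambda^*(z)-\psi(\theta)\big)\,dz,$$
where $\psi(\theta)$ normalizes the density. The function $\psi$ is convex, and the mean of $\pi_\theta$ is $m(\theta)=\nabla\psi(\theta)$. Hence $x\mapsto m(\eta x)$ is the gradient of a convex function for each $\eta>0$.

The next lemma, proved in Appendix A, lets us explore around a point without moving the average action.

**Lemma 2.2** (Balanced design). There is an integer $b=O(d)$ such that, for each $y$, one can generate probes $(c_i,w_i)_{i\le b}$ with
$$\frac1b\sum_i c_i=\nabla\Lambda(y),\qquad \frac1b\sum_i w_iw_i^\top\succeq\frac18\Sigma(y).$$

**Key ideas.** The state of the algorithm is a point $X\in\operatorname{int}K$, or equivalently $Y=\nabla\Lambda^*(X)$. We want $X$ to have law $\pi_\theta$ at all times, where $\theta$ is a known multiple of the unknown $x$. This law is preserved by the diffusion
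$$dY_t=(\theta-Y_t)\,dt+\sqrt2\,\Sigma(Y_t)^{-1/2}\,dB_t.\tag{2.3}$$
Least squares on a balanced design estimates $\theta$ with covariance at most a multiple of $\Sigma(Y)^{-1}$. This is the shape of the noise in (2.3), so the estimation error can serve as part of that noise.

To move from $\pi_\theta$ to $\pi_{(1+\kappa)\theta}$, we collect several well-separated states and accept one with probability proportional to $e^{\kappa\langle\theta,X\rangle}$. The next phase then starts in equilibrium.

**Algorithm specification: batches and phases.** For a small absolute constant $c_0>0$, set
$$\eta=\frac{c_0\sqrt T}{d^{1/4}L^{3/2}},\qquad \kappa=\frac1{32\sqrt d\,L},\qquad h=\frac1{4096\,dL},\qquad Q=4L.$$
Let $J$ be the least positive integer with $\eta(1+\kappa)^{-J}\le\delta T^{-3}$, and put $\eta_j=\eta(1+\kappa)^{j-J}$. Then $J=O(\sqrt d\,L^2)$. In phase $j$ we write $\theta=\eta_jx$.

A *batch* advances the state from $Y_0=y$ by time $h$, in three steps.

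1. Take a balanced design for $y$, and repeat each probe $\lceil32\sigma^2\eta_j^2h/b\rceil$ times. Least squares gives an unbiased Gaussian estimate of $\theta$, with known covariance at most $\Sigma(y)^{-1}/(4h)$. Add independent noise to obtain $\hat\theta\sim\mathcal N\big(\theta,\Sigma(y)^{-1}/(4h)\big)$.
2. Draw a standard Brownian bridge $B^\circ$ on $[0,h]$, and set $V_t=t\hat\theta+\frac12\Sigma(y)^{-1/2}B^\circ_t$.
3. Draw an independent Brownian motion $B'$, and solve
$$dY_t=-Y_t\,dt+dV_t+\Big(2\Sigma(Y_t)^{-1}-\tfrac14\Sigma(y)^{-1}\Big)^{1/2}dB'_t.\tag{2.4}$$
Stop at time $h$, or earlier if $\|Y_t-y\|_y$ reaches $\frac12$. The point reached is the new state.

By Fact 2.1(a), the matrix under the square root is positive definite until the process stops.

> **Algorithm 1: Anneal**
>
> Draw the initial state $X\sim\pi_0$. For each phase $j=0,\dots,J-1$:
>
> 1. Let $X^0$ be the current state.
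> 2. For $q=1,\dots,Q$, run $2Q/h$ batches and call the resulting state $X^q$.
> 3. For $q=1,\dots,Q$, repeat the probe $\big(\frac{X^q+X^0}2,\frac{X^q-X^0}2\big)$ exactly $\lceil4\sigma^2\eta_j^2\rceil$ times. Rescale the average and add independent noise to obtain $\Delta_q\sim\mathcal N(\langle\theta,X^q-X^0\rangle,1)$.
> 4. Accept each $q$ independently with probability $\min\{1,e^{\kappa\Delta_q-1}\}$. The new state is the first accepted $X^q$, or $X^0$ if none is accepted.
>
> Return the final state $X_{\rm fin}$.

## 3 Analysis: Gaussian Feedback

Let $n_j$ be the number of probes in phase $j$, and let $n=\sum_jn_j$. These numbers are deterministic. Let $c_1,\dots,c_n$ be the centers of the probes.

**Theorem 3.1.** Algorithm 1 makes $n\le T/8$ Gaussian probes and has the following properties.

(a) Whenever $|x|\le T^2$,
$$\Big|\mathbb E\sum_{i\le n}c_i-\sum_{j<J}n_j\,m(\eta_jx)\Big|\le T^{-3},\qquad \big|\mathbb EX_{\rm fin}-m(\eta x)\big|\le T^{-3}.$$

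(b) For all $x\in\mathbb R^d$,
$$\sum_{j<J}n_j\operatorname{gap}\big(x,m(\eta_jx)\big)+T\operatorname{gap}\big(x,m(\eta x)\big)\le O\big(d^{5/4}\sqrt T\,L^{5/2}\big)\cdot(1+\operatorname{osc}(x)).$$

We first collect properties of $\pi_\theta$, then analyze one phase, and then combine the phases.

### 3.1 Concentration and Mixing

Both lemmas below are proved in Appendix A.

**Lemma 3.2.** For every $\theta$, we have $\operatorname{gap}(\theta,m(\theta))\le4d$. If $X\sim\pi_\theta$, then for all $t\ge0$,
$$\Pr\big[\,|\langle\theta,X-m(\theta)\rangle|>2\sqrt d\,t\,\big]\le e^{1-t}.$$

**Lemma 3.3.** The diffusion (2.3) does not explode, and $X_t=\nabla\Lambda(Y_t)$ is reversible with respect to $\pi_\theta$. Its semigroup satisfies
$$\|P_tu-\mathbb E_{\pi_\theta}u\|_{L^2(\pi_\theta)}\le e^{-t}\|u\|_{L^2(\pi_\theta)}.$$

### 3.2 One Phase

The first lemma says that batches simulate the diffusion without discretization error. The second says that selection restores equilibrium at the next temperature. Both are proved in Appendix B.

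**Lemma 3.4** (Simulation). Suppose phase $j$ starts from $X^0\sim\pi_\theta$. Its first $k$ batches can be coupled with the stationary diffusion (2.3) so that the two agree at times $0,h,\dots,kh$, except with probability $2k\delta$.

**Lemma 3.5** (Selection). Let $X^0,\dots,X^Q$ be states of the stationary diffusion, spaced $2Q$ time units apart. Steps 3 and 4 of Algorithm 1 turn them into a state whose law is within $O(Q\delta)$ of $\pi_{(1+\kappa)\theta}$.

### 3.3 Proof of Theorem 3.1

*Number of probes.* A phase has $2Q^2/h$ batches, each with at most $32\sigma^2\eta_j^2h+b$ probes. Adding step 3 gives
$$n_j=O(L^2\eta_j^2+d^2L^3).\tag{3.1}$$
Since $\sum_{j<J}\eta_j^2\le\eta^2/\kappa$, we get
$$n=O\big(\sqrt d\,L^3\eta^2+d^{5/2}L^5\big)=O(c_0^2T+T/C_0).$$
This is at most $T/8$ for small $c_0$ and large $C_0$.

*Part (a).* If $|x|\le T^2$, then $\eta_0\operatorname{osc}(x)\le\delta$. So $\pi_0$ is within $O(\delta)$ of $\pi_{\eta_0x}$.

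Suppose phase $j$ starts exactly from $\pi_{\eta_jx}$. By Lemma 3.4, its state at each batch boundary has law within $O(n_j\delta)$ of $\pi_{\eta_jx}$. By Lemmas 3.4 and 3.5, its output has law within $O(n_j\delta)$ of $\pi_{\eta_{j+1}x}$. A Markov kernel cannot increase total variation distance, so these errors add over the phases. In the actual run, every state at a batch boundary of phase $j$ thus has law within $O(T\delta)$ of $\pi_{\eta_jx}$. The same holds for $X_{\rm fin}$ and $\pi_{\eta x}$.

The average center in a batch equals the state at the start of that batch. Each center in step 3 is the midpoint of two states at batch boundaries. By (2.2), both errors in (a) are $O(T^2\sqrt d\,\delta)$, which is at most $T^{-3}$.

*Part (b).* Lemma 3.2 gives $\operatorname{gap}(x,m(\eta_jx))\le\min\{4d/\eta_j,\operatorname{osc}(x)\}$. Use the first bound for the first term of (3.1), and the second bound for the second term. Since $\sum_{j<J}\eta_j\le\eta/\kappa$, the left side of (b) is
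$$O\big(dL^2\eta/\kappa+d^{5/2}L^5\operatorname{osc}(x)+dT/\eta\big).$$
The first and last terms are $O(d^{5/4}\sqrt T\,L^{3/2})$. By (2.1), $d^{5/2}L^5\le d^{5/4}\sqrt T\,L^{5/2}$. ∎

## 4 Extension: Bounded Rewards and an Exact Potential

**Theorem 4.1.** For every compact $A\subset\mathbb R^d$ and every $T\ge2$, there is an algorithm for rewards in $[0,1]$ that has a potential and has regret $O(d^{5/4}\sqrt T\log^{5/2}T)$.

The expected action of an algorithm that sees at most $T$ coin probes is a polynomial in $x$. We therefore look for a polynomial potential. It will be a Taylor polynomial of a smoothed version of the approximate potential from Section 3. Put $D=\lfloor T/2\rfloor$.

### 4.1 Gaussian Probes from Coins

**Lemma 4.2.** For a suitable absolute constant $\sigma$, there is a procedure with the following properties. It draws a random seed, which determines an integer $N\ge0$. It then reads $N$ independent signs with unknown mean $u\in[-1,1]$, and returns an exact sample from $\mathcal N(u,\sigma^2)$. Moreover, $\mathbb E\,4^N\le2$, and the absolute value of the output is bounded by a function of the seed with expectation $O(1)$.

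*Proof.* Draw independent pairs $(y_r,k_r)$ as follows. The variable $y_r$ has density proportional to $\exp(-y^2/2\sigma^2+|y|/\sigma^2)$. Given $y_r$, draw $k_r\sim\text{Poisson}(2|y_r|/\sigma^2)$. The seed is the list of pairs up to and including the first with $k_r=0$. Let $N=\sum_rk_r$.

Assign $k_r$ signs to pair $r$, and return the first $y_r$ whose assigned signs all equal $\operatorname{sign}(y_r)$. The last pair always qualifies. Given $y_r=y$, a pair qualifies with probability $\exp((uy-|y|)/\sigma^2)$. So the procedure is rejection sampling from the density proportional to $\exp(-y^2/2\sigma^2+uy/\sigma^2)$, which is $\mathcal N(u,\sigma^2)$.

As $\sigma\to\infty$,
$$\mathbb E[4^{k_1};\,k_1\ge1]=\mathbb E\big[e^{6|y_1|/\sigma^2}-e^{-2|y_1|/\sigma^2}\big]\to0.$$
Fix $\sigma$ so that this is at most $\frac12$. Summing a geometric series gives $\mathbb E\,4^N\le2$. Finally, the output is bounded by $\sum_r|y_r|$, which has expectation $O(1)$ by Wald's identity. ∎

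We implement each Gaussian probe $(c,w)$ by $N$ coin probes $(c,w)$, using a fresh seed. We always make all $N$ coin probes, even if the output is determined earlier. Let $\nu=\mathbb EN$. By Jensen's inequality, $\nu\le\frac12$.

### 4.2 Smoothing

For $x\in\mathbb R^d$, let $\mathbb E_x$ refer to a run of Algorithm 1 with parameter $x$. Define
$$F(x)=\mathbb E_x\Big[2\nu\sum_{i\le n}c_i+2(D-\nu n)X_{\rm fin}\Big],$$
$$\Phi_0(x)=2\nu\sum_{j<J}\frac{n_j}{\eta_j}\,\psi(\eta_jx)+\frac{2(D-\nu n)}{\eta}\,\psi(\eta x).$$
Both are known functions, and $\Phi_0$ is convex. Both $F$ and $\nabla\Phi_0$ take values in $2D\cdot K$. By Theorem 3.1(a) and (2.2),
$$|F(x)-\nabla\Phi_0(x)|\le\frac1T+4\sqrt d\,T\cdot\mathbf 1\{|x|>T^2\}.\tag{4.1}$$

Let $n'=\lfloor T/16\rfloor$ and $\xi\sim\mathcal N(0,\sigma^2I/n')$. Define
$$\Phi_1(x)=\mathbb E\,\Phi_0(x+\xi),\qquad f=\nabla\Phi_1,\qquad g(x)=\mathbb E\,F(x+\xi),\qquad e=f-g.$$
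The function $\Phi_1$ is smooth and convex. The point of smoothing is that $x+\xi$ can arise in two ways: we can add $\xi$ ourselves, or we can let $\xi$ be an estimation error. The next two experiments do this. For now they ignore the limit of $T$ rounds.

**The adaptive experiment.** Run two independent copies of Algorithm 1. Each copy draws its own $\xi$, and adds $\langle w,\xi\rangle$ to the answer of each Gaussian probe with direction $w$. It thus behaves as if the parameter were $x+\xi$. Let $N^{(1)},N^{(2)}$ be the numbers of coin probes used by the two copies. Output
$$Z=(\text{sum of the centers of all coin probes})+(D-N^{(1)})X^{(2)}_{\rm fin}+(D-N^{(2)})X^{(1)}_{\rm fin}.\tag{4.2}$$
The seed of a Gaussian probe is independent of that probe's center. Also, $N^{(1)}$ is independent of $X_{\rm fin}^{(2)}$, and $N^{(2)}$ is independent of $X_{\rm fin}^{(1)}$. Hence $\mathbb EZ=g(x)$.

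**The non-adaptive experiment.** Let $p_i$ be the weights of John's distribution on $W$. Make $\lceil n'p_i\rceil$ Gaussian probes in its $i$-th direction, for a total of at most $n'+d^2\le T/8$. The design matrix is at least $n'I$. Least squares, with suitable independent noise added, gives $\hat x\sim\mathcal N(x,\sigma^2I/n')$. The output $\nabla\Phi_0(\hat x)$ has mean $f(x)$, and the output $(\nabla\Phi_0-F)(\hat x)$ has mean $e(x)$.

By Lemma 4.2 and $|w|\le\sqrt d$, we have $|\hat x|\le H$ for a variable $H$ that depends only on internal randomness and satisfies $\mathbb EH=O(\sqrt d)$.

### 4.3 Truncation

A correction is useful only if the probes needed to compute it do not disturb (1.1). So these probes must be chosen in advance.

**Definition 4.3.** A map $p:\mathcal X\to\mathbb R^d$ is *$\beta$-cheap* if some procedure draws a list of at most $D$ coin probes before seeing any feedback, makes them, and outputs a vector of norm at most $\beta$ with mean $p(x)$.

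Three rules follow from the definition.

- A *monomial* $v\prod_{t\le r}\langle w_t,x\rangle$, with $v\in\mathbb R^d$, $w_t\in W$ and $r\le D$, is $|v|$-cheap: multiply $v$ by the $r$ returned signs.
- If $p_\omega$ is $\beta(\omega)$-cheap and the law of $\omega$ is known, then $\mathbb E_\omega p_\omega$ is $\mathbb E\beta$-cheap. Draw $\omega$ from its law reweighted by $\beta(\omega)$, and scale the output by $\mathbb E\beta/\beta(\omega)$.
- By the same argument, the parameters add when cheap maps are added.

Consider either experiment above. Let $\omega$ be its internal randomness, including all seeds. Then $\omega$ determines the total number $N$ of coin probes. Let $p_\omega(x)$ be the mean output given $\omega$, and write
$$p=\mathbb E\,p_\omega,\qquad p^{\le}=\mathbb E\big[p_\omega\mathbf 1\{N\le D\}\big].$$
This defines $p^\le$ for each $p\in\{f,g,e\}$. Let $\Pi p$ be the Taylor polynomial of $p$ of degree $D$ at the origin. The next lemma is proved in Appendix C.

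**Lemma 4.4.** For each $p\in\{f,g,e\}$:

- (a) on $\mathcal X$, both $p-\Pi p$ and its Jacobian have norm at most $1/T$;
- (b) $\Pi p-p^\le$ is $(1/T)$-cheap.

### 4.4 Proof of Theorem 4.1

*The potential.* Let $\Phi$ be the Taylor polynomial of $\Phi_1$ of degree $D+1$ at the origin, plus $|x|^2/(2T)$. Then $\nabla\Phi=\Pi f+x/T$. By Lemma 4.4(a), $\nabla^2\Phi\succeq\nabla^2\Phi_1\succeq0$ on $\mathcal X$. So $\Phi$ is convex on $\mathcal X$.

*The correction.* Since $f=g+e$,
$$\nabla\Phi-g^\le=(\Pi g-g^\le)+(\Pi e-e^\le)+e^\le+x/T.\tag{4.3}$$
The first two terms are $(1/T)$-cheap by Lemma 4.4(b). In the non-adaptive experiment, $\omega$ fixes the list of coin probes. So by (4.1) and Markov's inequality, $e^\le$ is cheap with parameter
$$1/T+4\sqrt d\,T\,\Pr[H>T^2]=O(d/T).$$
Since $\mathbb B\subset W$, the map $x/T$ is a sum of $d$ monomials and is $(d/T)$-cheap. Thus (4.3) is $O(d/T)$-cheap. By (2.1), it is $\frac1{2d}$-cheap.

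*The algorithm.* Let $\gamma=1/T$. Choose one of two branches at the start. In every round not specified below, play the origin.

- **Main branch,** with probability $1-\gamma$. Draw $\omega$ for the adaptive experiment. If $N\le D$, make its coin probes. Then play $X_{\rm fin}^{(2)}$ for $D-N^{(1)}$ rounds and $X_{\rm fin}^{(1)}$ for $D-N^{(2)}$ rounds. This takes $2D\le T$ rounds. If $N>D$, play only the origin.
- **Correction branch,** with probability $\gamma$. In the first $D$ rounds, run the cheap procedure for (4.3), and let $v$ be its output. In each of the last $T-D$ rounds, play $\frac{(1-\gamma)v}{\gamma(T-D)}$. This point has norm at most $2|v|\le1/d$, so it lies in $K$.

By (4.2), the expected total action in the main branch is $g^\le(x)$. The probes of the correction branch are drawn in advance, so their expected total action is a vector $z_0$ that does not depend on $x$. Therefore
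$$\mathbb E\sum_ta_t=(1-\gamma)g^\le(x)+\gamma z_0+(1-\gamma)(\nabla\Phi-g^\le)(x)=\nabla\big[(1-\gamma)\Phi(x)+\gamma\langle z_0,x\rangle\big].$$
The algorithm has a potential.

*Regret.* Fix $x\in\mathcal X$. By Lemma 4.4(a), $|\nabla\Phi(x)-f(x)|\le2/T$. Both $z_0$ and $f(x)$ lie in $T\cdot K$, and $\gamma T=1$. So, up to an additive $O(1)$, the regret equals
$$2D\cdot\mathbb E\operatorname{gap}(x,z_\xi),\qquad\text{where } z_\xi=\nabla\Phi_0(x+\xi)/(2D)\in K.$$
We have $\operatorname{gap}(x,z_\xi)\le\operatorname{gap}(x+\xi,z_\xi)+\operatorname{osc}(\xi)$. Also $\mathbb E\operatorname{osc}(\xi)=O(d/\sqrt T)$, which is $O(1)$ by (2.1). The gap is affine in its second argument, so Theorem 3.1(b) applies at $x+\xi$. It bounds the regret by
$$O\big(d^{5/4}\sqrt T\,L^{5/2}\big)\cdot\big(2+\mathbb E\operatorname{osc}(\xi)\big)+T\,\mathbb E\operatorname{osc}(\xi)+O(1)=O\big(d^{5/4}\sqrt T\,L^{5/2}\big).\qquad∎$$

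## 5 Incentive Implications

**Theorem 5.1.** For every compact $A\subset\mathbb R^d$, every $T\ge2$ and any number of agents, there is a stochastically truthful mechanism with welfare regret $O(d^{5/4}\sqrt T\log^{5/2}T)$ in every linear environment. A truthful agent has nonnegative utility in every realization.

Fix an environment, an agent $i$, and the other bids. Let $\operatorname{val}(v;b)$ be her expected total value when her valuation is $v$ and she bids $b$. An allocation rule is *cycle-monotone* if, for all such choices and every cycle of valuations $v^0,\dots,v^k=v^0$,
$$\sum_{r=1}^k\big(\operatorname{val}(v^r;v^r)-\operatorname{val}(v^{r-1};v^r)\big)\ge0.$$

**Proposition 5.2** (Babaioff, Kleinberg and Slivkins, 2013, Theorem 3.1). Suppose valuations are nonnegative and closed under scaling by $[0,1]$. Let an allocation rule be cycle-monotone in every admissible environment. For each $\epsilon\in(0,1)$, there is a stochastically truthful mechanism that runs the rule once and computes payments from that run. A truthful agent has nonnegative utility in every realization. With probability at least $1-M\epsilon$, the rule is run on the submitted bids unchanged.

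*Proof of Theorem 5.1.* Run the algorithm of Theorem 4.1 on the rewards $\sum_ib_i(o_t)$, and let $\Psi$ be its potential in the original coordinates. Put $x^r=\chi(v^r)+\sum_{i'\ne i}\chi(b_{i'})$, which is feasible. By linearity of the environment, $\operatorname{val}(v;v^r)=\langle\chi(v),\nabla\Psi(x^r)\rangle$. By convexity, the cycle sum is
$$\sum_r\langle x^r-x^{r-1},\nabla\Psi(x^r)\rangle\ge\sum_r\big(\Psi(x^r)-\Psi(x^{r-1})\big)=0.$$
Apply Proposition 5.2 with $\epsilon=1/(MT)$. This adds at most $1$ to the regret. ∎

## 6 Conclusions and Open Questions

Exact truthfulness for multi-parameter agents is compatible with $\sqrt T$ regret in every stochastic linear bandit. Its cost in the worst-case dependence on the dimension is at most $d^{1/4}$, up to logarithmic factors.

The main open question is whether this cost is necessary. In our analysis it comes from the $\tilde O(\sqrt d)$ phases needed to double the inverse temperature. With polylogarithmically many phases of the same length, the calculation in Section 3.3 would give $\tilde O(d\sqrt T)$. A second question is whether exact truthfulness at our rate can be achieved in polynomial time, given a linear optimization oracle for $A$.

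## Appendix A. Proofs for Designs and Gibbs Distributions

We use five published results.

- **(F1)** If $X$ has a log-concave density $e^{-U}$ on $\mathbb R^d$, then $\operatorname{Var}U(X)\le d$. This is due to Nguyen and to Wang; see Fradelizi, Madiman and Wang (2016).
- **(F2)** If in addition $U$ is smooth with $\nabla^2U\succ0$ on its open convex domain, then $\operatorname{Var}u(X)\le\mathbb E[\nabla u^\top(\nabla^2U)^{-1}\nabla u]$ for every smooth, square-integrable $u$ (Brascamp and Lieb, 1976).
- **(F3)** A real log-concave variable $S$ with $\mathbb ES^2\le1$ satisfies $\Pr[|S|>t]\le e^{1-t}$ (Lovász and Vempala, 2007).
- **(F4)** There is an absolute constant $C$ such that the empirical second moment matrix of at least $Cd$ independent samples from an isotropic log-concave law has expected operator-norm distance at most $\frac18$ from $I$ (Srivastava and Vershynin, 2013).
- **(F5)** On a complete weighted Riemannian manifold, the weighted Laplacian is essentially self-adjoint on smooth compactly supported functions. If the total measure is finite, its diffusion does not explode (Grigor'yan, 2009, Chapter 11).

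### A.1 Proof of Lemma 2.2

Let $z=\nabla\Lambda(y)$ and $k=\lceil\max\{C,2\}\,d\rceil$. Draw $a_i,a_i'\sim\mu_y$ independently for $i\le k$. Put $c_i=(a_i+a_i')/2$ and $w_i=(a_i-a_i')/2$.

Each $w_i$ is centered and log-concave, with covariance $\Sigma(y)/2$. By (F4) and Markov's inequality, $\frac1k\sum_iw_iw_i^\top\succeq\Sigma(y)/4$ with probability at least $\frac34$.

The average $\bar c$ of the $c_i$ satisfies $\mathbb E|\Sigma(y)^{-1/2}(\bar c-z)|^2=d/(2k)\le\frac14$. By Markov's inequality and Fact 2.1(b), $2z-\bar c\in K$ with probability at least $\frac34$.

Redraw until both events hold, which uses no feedback. Then append $k$ copies of the probe $(2z-\bar c,0)$, and take $b=2k$. ∎

### A.2 Proof of Lemma 3.2

Let $X\sim\pi_\theta$ and $U(z)=\Lambda^*(z)-\langle\theta,z\rangle+\psi(\theta)$. By (F1), $\operatorname{Var}U(X)\le d$. In particular, $\Lambda^*(X)$ is square-integrable. By (F2) and Fact 2.1(c), with $Y=\nabla\Lambda^*(X)$,
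$$\operatorname{Var}\Lambda^*(X)\le\mathbb E\|Y\|_Y^2\le d.$$
Hence $\operatorname{Var}\langle\theta,X\rangle\le4d$. The variable $\langle\theta,X\rangle$ is log-concave, so (F3) gives the tail bound.

Applying the variance bound at $s\theta$ gives
$$\frac d{ds}\langle\theta,m(s\theta)\rangle=\operatorname{Var}_{\pi_{s\theta}}\langle\theta,X\rangle\le\frac{4d}{s^2}.$$
Since $\pi_0$ has support $K$, we have $\langle\theta,m(s\theta)\rangle\to\max_{a\in K}\langle\theta,a\rangle$ as $s\to\infty$. Integrating over $s\ge1$ gives $\operatorname{gap}(\theta,m(\theta))\le4d$. ∎

### A.3 Proof of Lemma 3.3

Give $\operatorname{int}K$ the metric $\nabla^2\Lambda^*=\nabla^2U$ and the measure $\pi_\theta$. Let $u(z)=\tilde u(y)$, where $y=\nabla\Lambda^*(z)$. Then $(\nabla^2U)^{-1}\nabla u=\nabla\tilde u(y)$ and $\nabla U=y-\theta$. The weighted Laplacian of $u$ is therefore
$$e^{U}\operatorname{div}_z\big(e^{-U}\nabla\tilde u(y)\big)=\operatorname{tr}\big(\Sigma(y)^{-1}\nabla^2\tilde u(y)\big)+\langle\theta-y,\nabla\tilde u(y)\rangle.$$
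This is the generator of (2.3).

In the coordinates $y$, the metric is $\Sigma(y)$. By Fact 2.1(a), the Riemannian ball of radius $\frac14$ around any $y$ lie inside the compact ellipsoid $\{y':\|y'-y\|_y\le\frac12\}$. So the metric is complete. By (F5), the diffusion does not explode and is reversible with respect to $\pi_\theta$.

Its Dirichlet form is the right side of (F2). So its spectral gap is at least $1$, which gives the stated decay. ∎

## Appendix B. Proofs for One Phase

### B.1 Proof of Lemma 3.4

*A batch follows the diffusion.* The vector $h\hat\theta$ has law $\mathcal N(h\theta,\,h\Sigma(y)^{-1}/4)$. Adding the independent bridge makes $V$ a Brownian motion with drift $\theta$ and covariance rate $\Sigma(y)^{-1}/4$.

The coefficients of (2.4) are smooth on the stopping ellipsoid. So the stopped solution is a function of $(y,V,B')$. The same function works for every $\theta$, because the laws of $V$ for different $\theta$ are equivalent. The solution has drift $\theta-Y_t$ and covariance rate $2\Sigma(Y_t)^{-1}$. It therefore has the law of (2.3), stopped on reaching the boundary of the ellipsoid.

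It remains to show that the stationary diffusion reaches this boundary within time $h$ with probability at most $2\delta$. A union bound over the batches then finishes the proof.

*Drift.* Let $y=Y_0$. By Lemma 3.2, except with probability $\delta$,
$$\operatorname{gap}(\theta,X_0)\le4d+4\sqrt d\,L\le8dL.$$
Fact 2.1(b) gives $\|\theta\|_y\le\operatorname{gap}(\theta,X_0)$. Together with Fact 2.1(c), this shows that until the process stops,
$$\|\theta-Y_t\|_y\le8dL+\sqrt d+\tfrac12\le10dL.$$
So the drift contributes at most $10dLh<\frac14$ to $\|Y_t-y\|_y$.

*Noise.* By Fact 2.1(a), the stopped martingale part of $\Sigma(y)^{1/2}Y_t$ has covariance rate at most $8I$. Take a $\frac12$-net of the unit sphere with at most $5^d$ points. If the martingale reaches norm $\frac14$, its projection on some net point reaches $\frac18$. By the exponential martingale inequality, this has probability at most
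$$5^d\exp\Big(-\frac{(1/8)^2}{16h}\Big)=5^de^{-4dL}\le\delta.\qquad∎$$

### B.2 Proof of Lemma 3.5

Write $\pi=\pi_\theta$ and $E(z)=\kappa\langle\theta,z-m(\theta)\rangle$. Let $\bar E$ be $E$ clipped to $[-\frac18,\frac18]$. By Lemma 3.2,
$$\pi\{|E|>s\}\le e^{1-16Ls}.\tag{B.1}$$
In particular, $\pi\{E\ne\bar E\}\le\delta$. Define
$$\alpha(z)=e^{-\bar E(z)-1/2},\qquad \beta(z)=e^{\bar E(z)+\kappa^2/2-1/2}.$$
Both functions take values in $[\frac12,1]$.

*Step 1: the acceptance probability nearly factorizes.* Suppose that $E=\bar E$ at both $X^0$ and $X^q$. Then $e^{\kappa\Delta_q-1}$ has conditional mean $\alpha(X^0)\beta(X^q)$. It exceeds $1$ only if the standard normal noise $G$ in $\Delta_q$ exceeds $3/(4\kappa)\ge24L$. So taking the minimum with $1$ changes its mean by at most $\mathbb E[e^{\kappa G};\,G>24L]=O(\delta)$.

At a total cost of $O(Q\delta)$, we may therefore assume that each $q$ is accepted with probability $\alpha(X^0)\beta(X^q)$.

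*Step 2: the candidates are nearly independent.* For a measurable set $S$, the probability that some candidate is accepted and the first accepted one lies in $S$ is
$$\sum_{q=1}^Q\mathbb E\Big[\alpha(X^0)\,\beta(X^q)\,\mathbf 1_S(X^q)\prod_{r=1}^{q-1}\big(1-\alpha(X^0)\beta(X^r)\big)\Big].\tag{B.2}$$
Expanding the products gives fewer than $2^Q$ terms. Each has the form $\pm\mathbb E\prod_{q=0}^Qu_q(X^q)$, with $0\le u_q\le1$.

Such an expectation is an alternating product of multiplication operators and $Q$ copies of $P_{2Q}$. All of these are contractions on $L^2(\pi)$. Replace the copies of $P_{2Q}$, one at a time, by the projection onto constants. By Lemma 3.3, this changes the term by at most $Qe^{-2Q}$. Thus (B.2) is within $2^QQe^{-2Q}=O(\delta)$ of its value for independent $X^0,\dots,X^Q\sim\pi$.

*Step 3: independent candidates.* In the independent case, some candidate is accepted except with probability $(3/4)^Q\le\delta$. Conditional on this event, the first accepted candidate has law proportional to $\beta\,d\pi$, that is, to $e^{\bar E}d\pi$.

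The target $\pi_{(1+\kappa)\theta}$ is proportional to $e^Ed\pi$. Integrating (B.1) gives $\mathbb E_\pi|e^E-e^{\bar E}|=O(\delta)$, and Jensen's inequality gives $\mathbb E_\pi e^E\ge1$. So the two normalized laws are within $O(\delta)$.

We conclude that the probability of accepting a first candidate that lies in $S$ is $\pi_{(1+\kappa)\theta}(S)\pm O(Q\delta)$, uniformly in $S$. Taking $S=K$ shows that the fallback to $X^0$ has probability $O(Q\delta)$. ∎

## Appendix C. Proof of Lemma 4.4

Each experiment uses a deterministic number of Gaussian probes, at most $T/4$, with independent seeds. Hence $\mathbb E\,4^N\le2^{T/4}$. If $N>D$, then $N\ge T/2$, and so $N^22^{-N}\le T^22^{-T/2}$. It follows that
$$\mathbb E\big[N^22^N;\,N>D\big]\le T^22^{-T/4}.\tag{C.1}$$

Fix $\omega$. The experiment is now a deterministic function of its $N$ observed signs, so
$$p_\omega(x)=\sum_{s\in\{\pm1\}^N}Z(s)\prod_{t=1}^N\frac{1+s_t\langle w_t(s),x\rangle}2.$$
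Here $Z(s)$ is the output, and $w_t(s)\in W$ is the direction of the $t$-th probe, which depends only on $s_1,\dots,s_{t-1}$. In particular, $p_\omega$ is a polynomial of degree at most $N$.

Suppose $N>D$. By (2.2) and (4.2), every output satisfies $|Z(s)|\le4\sqrt d\,(T+N)\le3TN$. Expanding the products writes $p_\omega$ as a sum of $4^N$ monomials, each with a coefficient of norm at most $3TN\,2^{-N}$. So the coefficient norms sum to at most $3TN\,2^N$.

On a neighborhood of $\mathcal X$, each factor $\langle w_t,x\rangle$ lies in $[-1,1]$. A product of at most $N$ such factors has absolute value at most $1$, and its gradient has norm at most $N\sqrt d$. By (C.1) and (2.1),
$$\mathbb E\big[3TN\,2^N\cdot N\sqrt d;\;N>D\big]\le3\sqrt d\,T^32^{-T/4}\le1/T.\tag{C.2}$$
So the expansion and its first derivatives converge absolutely under $\mathbb E_\omega$.

The monomials of degree greater than $D$ contribute $O(\operatorname{osc}(x)^{D+1})$ near the origin. Hence $\Pi p$ is the expected sum of the monomials of degree at most $D$.

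For (a), $p-\Pi p$ is the expected sum of the monomials of degree greater than $D$. These occur only when $N>D$, so (C.2) bounds both this sum and its Jacobian.

For (b), $\Pi p-p^\le$ is the expected sum of the monomials of degree at most $D$ on the event $N>D$. By the rules following Definition 4.3, it is cheap with parameter $\mathbb E[3TN\,2^N;\,N>D]\le1/T$. ∎
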